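# Safe Control of Smooth Deterministic Systems From Validation Data: Dither Removes the Excited Dimensions From the Horizon Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random transitions are needed to synthesize a controller that keeps an unknown deterministic system safe for $T$ steps, when only a Lipschitz constant is known. Scenario methods with barrier functions, including those with validation tests, use order $T^{n+m}$ samples for $n$ states and $m$ inputs. We lower this exponent by validating a fitted model and adding a random dither to the feedback. The resulting certificate is valid for every system obeying the Lipschitz bound, because all its other conditions are checked on the model.

Suppose that the system happens to be smooth, and has a barrier function with fixed slack that tolerates a dither exciting all but $q$ state-input directions. Then $O(T^{q-1})$ samples for $q\ge2$, and $o(T)$ for $q<2$, certify safety with a prescribed probability from each initial state. Under a stronger, uniform excitation condition, one draw of the dither serves all initial states at once, and $O(T^{\max\{q-1,0\}})$ validation samples suffice. For affine systems and feedback, $q$ is the number of uncontrollable modes. On a family of linear systems, the exponent $q-1$ is optimal even among adaptive methods, while certifying any fixed deterministic controller takes $\Omega(T^{n+m-1})$ uniform samples. The constants remain exponential in the dimension.

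## I. Introduction

Safety-critical systems need controllers whose guarantees cover every admissible initial state and a long period of operation. Given a model, control barrier functions (CBFs) provide such guarantees without discretizing the state space [2]. Without a model, the barrier inequality can be checked only at sampled transitions.

The scenario approach [3] bounds the probability that a new sample violates this inequality. A Lipschitz constant then turns that probability into a bound on the worst violation [4]. This is the basis of the verification and synthesis methods in [5], [6]; see [8] for a survey. Chen, Shang, Huang and Yin [1] reduced the number of samples by combining support constraints with a validation test, using the bound of [7]. In all these methods, the worst violation is charged at every time step. The sample size therefore grows as $T^{n+m}$, and posterior information improves only the factor in front. Recent alternatives assume more structure, such as monotonicity [9], or sample only an unknown disturbance [10].

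In this work, we ask whether validation data can change the exponent itself, with no further prior knowledge. A validation test cannot exclude a small region in which the system misbehaves, and a predictable trajectory may spend the whole horizon there. However, this region is fixed before the controller is chosen. We therefore fit a model, validate it, and randomize the controller. Our results are as follows.

- We give an a posteriori safety test in which the worst model error is no longer multiplied by $T$ (Theorem 1). Its validity requires only the Lipschitz bound on the true system.
- For smooth systems whose barrier function has fixed slack and tolerates an exciting dither, the excited directions drop out of the exponent (Theorem 2). With an exactly fitted model, zero barrier drift and uniform excitation of all but one direction, finitely many samples certify an infinite horizon (Corollary 1).
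- On a linear family, the resulting exponent is optimal. It cannot be attained from uniform samples with a fixed deterministic controller (Theorem 3).

Several ingredients are classical. Dither has long been used to average nonlinearities [11]. Randomization converts average-case into worst-case guarantees in self-correction [12], randomized smoothing [13] and regularization by noise [14]. In dynamic programming, average errors suffice when the *true* transition law has suitable densities [15], [16]. Here the dither acts through the unknown dynamics, and no such density is available. A Lipschitz map arbitrarily close to a smooth one can be constant on many small cells, and so can concentrate the state on points where the model is wrong. The main step of our proof shows that such errors cannot sustain themselves. The lower bounds use the standard device of hiding a bump between the samples, as in [17].

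Section II formulates the problem, and Section III reviews the existing approach. Section IV contains the main results. Section V gives a room temperature example, and Section VI concludes.

## II. Preliminary and Problem Statement

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $|W|$ for the Lebesgue measure of $W\subseteq\mathbb R$, and $t_+=\max\{t,0\}$. A box is a product of nondegenerate compact intervals. All choices made from data are assumed measurable.

### B. System Model

We consider a discrete-time system $\mathbf S=(X,U,f)$ with $x_{t+1}=f(x_t,u_t)$. The sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact, and $f:X\times U\to X$ is unknown. Put
$$Z=X\times U,\qquad d=n+m.$$
A sample is a noise-free pair $(z,f(z))$. The points $z$ are drawn independently from a distribution $\mathbb P$ on $Z$.

**Assumption 1.** The map $f$ is $L$-Lipschitz for a known $L\ge1$. For a known $a>0$, every open ball with center in $Z$ and radius $r\le\operatorname{diam}(X)/4$ has $\mathbb P$-measure at least $ar^d$.

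The second condition holds for the uniform distribution on a box.

A *dithered controller* $(C,\mathbb Q)$ applies $u_t=C(x_t,\xi_t)\in U$. The dither $(\xi_0,\xi_1,\dots)$ has entries in a set $\Xi$ and law $\mathbb Q$, and is drawn after the design is complete. We require that $x\mapsto(x,C(x,\xi))$ be $\Lambda$-Lipschitz for every $\xi\in\Xi$.

### C. Problem Statement

A property is a triple $\varphi=(X_0,X_u,T)$, where the initial set $X_0$ and the unsafe set $X_u$ are nonempty disjoint closed subsets of $X$. A trajectory is *safe* if $x_t\notin X_u$ for $0\le t\le T$.

**Definition 1.** Let $\alpha\in(0,1)$. A dithered controller is

- *uniformly $\alpha$-safe* if, with $\mathbb Q$-probability at least $1-\alpha$, the trajectories from all $x_0\in X_0$ are safe;
- *pointwise $\alpha$-safe* if, for each $x_0\in X_0$, the trajectory is safe with $\mathbb Q$-probability at least $1-\alpha$.

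**Problem 1.** Given $\alpha,\beta\in(0,1)$, find a procedure that either abstains or returns a controller. For every $f$ satisfying Assumption 1, it must return a controller that is not $\alpha$-safe with probability at most $\beta$. It should need as few samples as possible to return a controller.

In the uniform case, the dither can be drawn offline. This gives a deterministic, possibly time-varying, feedback that is safe from all initial states with confidence $1-\alpha-\beta$. Apart from the time dependence, this is the guarantee sought in [1].

## III. Scenario Approach using Barrier Certificates

**Definition 2 (control barrier function).** Let $g:Z\to X$. A 1-Lipschitz function $\mathcal B:X\to\mathbb R$ is a CBF for $(g,C)$, with constants $\gamma<\lambda$ and $c\ge0$, if $\mathcal B\le\gamma$ on $X_0$, $\mathcal B\ge\lambda$ on $X_u$, and
$$\mathcal B\big(g(x,C(x,\xi))\big)\le\mathcal B(x)+c\qquad\forall x\in X,\ \xi\in\Xi.\tag{1}$$
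Its *slack* is $\lambda-\gamma-cT$.

A CBF for $(f,C)$ with positive slack proves safety. The method of [1], following [5], searches for a barrier $\mathcal B$ and a feedback $F$. It minimizes $K$ subject to $\lambda-\gamma\ge cT$, the conditions on $X_0$ and $X_u$, and
$$\mathcal B(f(x,u))-\mathcal B(x)+\sum_{i=1}^m\big(u_i-F_i(x)\big)-c\le K\tag{2}$$
at $N$ samples. Let $K_N^*$ be the optimal value. The support constraints and $N_0$ validation samples give a confidence bound $\epsilon$ on the probability of violating (2). The controller is accepted if
$$K_N^*+L_g(\epsilon/a)^{1/d}\le0,\tag{3}$$
where $L_g$ is a Lipschitz constant of the constraint.

The barrier cannot decrease at its minimizer. Hence, if (2) holds on all of $Z$, the margin $-K$ is at most $c\le(\lambda-\gamma)/T$. The penalty in (3) falls below this margin only when $\epsilon=O(T^{-d})$, which takes order $T^d$ samples.

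**Remark 1.** A certificate of the form (2) already tolerates dither. If (2) holds on $Z$ with $K\le0$, then (1) holds for $C(x,\xi)=F(x)+\xi$ and $\Xi=[0,\sigma]^m$, provided that these inputs lie in $U$.

## IV. Main Results using Dithered Controllers

### A. Validation and Excitation

A *model* is any $L$-Lipschitz map $\hat f:Z\to X$, and its error is $e(z)=\|f(z)-\hat f(z)\|$. We validate the model instead of the barrier inequality, so that the effect of the dither can be computed on a known map.

**Definition 3 (violation frequency).** Fix a model and a tolerance $\eta\ge0$, and then draw $N_0$ new samples. The violation frequency $R$ is the number of them with $e(z)>\eta$. We define $\epsilon$ as the root in $(0,1)$ of
$$\sum_{i=0}^{R}\binom{N_0}{i}\epsilon^i(1-\epsilon)^{N_0-i}=\beta,$$
with $\epsilon=1$ if $R=N_0$.

By the Clopper–Pearson bound [18], with confidence at least $1-\beta$,
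$$\mathbb P(e>\eta)\le\epsilon.\tag{4}$$
If $R=0$, then $\epsilon\le\ln(1/\beta)/N_0$.

For $k\ge1$, define the model's prediction of the state-input pair $k$ steps ahead by
$$\Phi(x;\xi_0,\dots,\xi_k)=\big(\hat x_k,C(\hat x_k,\xi_k)\big),$$
where $\hat x_0=x$ and $\hat x_{i+1}=\hat f(\hat x_i,C(\hat x_i,\xi_i))$.

**Definition 4 (excitation).** Let $s\in[0,d]$ and $M\ge1$. A dithered controller is exciting for $\hat f$ of order $s$ at scale $\eta$, with constants $(k,M)$, in one of the following senses. Each inequality must hold for all $z\in Z$ and all $r>\eta$.

- *Uniformly:*
$$\mathbb Q\big(\exists x\in X,\ \exists t\ge0:\ \|\Phi(x;\xi_t,\dots,\xi_{t+k})-z\|\le r\big)\le Mr^s.$$
- *Pointwise:* the $\xi_t$ are i.i.d., and for every $x\in X$,
$$\mathbb Q\big(\|\Phi(x;\xi_0,\dots,\xi_k)-z\|\le r\big)\le Mr^s.$$

We call $q=d-s$ the number of unexcited directions.

Proposition 1 below relates $q$ to controllability. The safety test uses the constants
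$$\delta=4L(\epsilon/a)^{1/d},\qquad H=\frac12+\Lambda\sum_{l=1}^k2^l(L\Lambda)^{l-1},\qquad G=2^{k+1}+\frac{kc}{2\eta},$$
$$S_p=\begin{cases}\delta^d(2\eta)^{p-d},&p<d,\\ \delta^p,&p\ge d.\end{cases}$$

### B. The Safety Certificate

**Theorem 1.** Let Assumption 1 hold, and let $\hat f$ and $\eta>0$ be chosen before the validation data are drawn. With confidence at least $1-\beta$, the following statements hold simultaneously for all properties $\varphi$, all $\alpha\in(0,1)$, all dithered controllers, and all CBFs for $(\hat f,C)$.

(i) If the controller is uniformly exciting for $\hat f$ at scale $\eta$ and
$$\lambda-\gamma>(c+4\eta)T+(k+1)\delta+\frac{3MH^sS_{s+1}}{\alpha},\tag{5}$$
then it is uniformly $\alpha$-safe for the true system.

(ii) If the controller is pointwise exciting for $\hat f$ at scale $\eta$ and
$$\lambda-\gamma>(c+4\eta)T+(k+1)\delta\Big(1+2G\ln\frac1\alpha\Big)+10G\sqrt{MH^s\,T\,S_{s+2}},\tag{6}$$
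then it is pointwise $\alpha$-safe for the true system.

The quantity $\delta$ has the order of the penalty in (3), but it is not multiplied by $T$. The proof uses the data only through (4), which we assume from now on. We first describe the large errors by a Vitali-type covering.

**Lemma 1.** There are finitely many *defects* $(\zeta_j,h_j)$, with $\zeta_j\in Z$ and $2\eta<h_j\le\delta$, such that $\sum_jh_j^p\le S_p$ for every $p>0$. For every $z$ with $e(z)>2\eta$, some $j$ satisfies
$$e(z)\le h_j,\qquad\|z-\zeta_j\|\le h_j/2.\tag{7}$$

*Proof.* The function $e$ is $2L$-Lipschitz. Starting from $Z$, choose a maximizer $\zeta_j$ of $e$ on the remaining compact set. Put $h_j=e(\zeta_j)$ and $r_j=h_j/(4L)$, and remove the open ball of radius $2r_j$ about $\zeta_j$. Stop when no point with $e>2\eta$ remains.

The radii are nonincreasing, so the open balls of radius $r_j$ about the $\zeta_j$ are disjoint. On the $j$th ball we have $e>h_j/2>\eta$. Also $r_j\le\operatorname{diam}(X)/4$. Thus (4) gives $a\sum_jr_j^d\le\epsilon$, that is, $\sum_jh_j^d\le\delta^d$.

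Since $h_j>2\eta$, the construction stops, and the bounds on $h_j$ and $\sum_jh_j^p$ follow. A point with $e(z)>2\eta$ satisfies (7) for the step $j$ at which it is removed. ∎

The defects do not depend on the dither. Let $b_j$ be the value of $\mathcal B$ at the state component of $\zeta_j$.

Fix a dither sequence and $x_0\in X_0$. Along the true trajectory, put $e_t=e(x_t,u_t)$ and
$$E_0=0,\qquad E_{t+1}=\max\{e_t,E_t/2\},\qquad\Psi_t=\mathcal B(x_t)+E_t.$$
The term $E_t$ pays in advance for errors that decay geometrically. The next lemma shows that any other large error occurs only when the *model's* prediction comes close to a defect.

**Lemma 2.** For $t\le k$,
$$\Psi_t\le\gamma+(c+4\eta)t+(k+1)\delta.\tag{8}$$
For $t\ge k$, either $\Psi_{t+1}\le\Psi_t+c+4\eta$, or some $j$ satisfies
$$\|\Phi(x_{t-k};\xi_{t-k},\dots,\xi_t)-\zeta_j\|\le Hh_j,\tag{9}$$
$$\Psi_{t+1}\le b_j+\tfrac52h_j+c,\qquad\Psi_t\ge b_j-\tfrac12h_j,\qquad\Psi_{t-k}\ge b_j-Gh_j.\tag{10}$$

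*Proof.* By (1) and the Lipschitz property of $\mathcal B$,
$$\mathcal B(x_{t+1})\le\mathcal B(x_t)+c+e_t.\tag{11}$$
Lemma 1 gives $e\le2\eta+\delta$. Hence $\Psi_0\le\gamma$, and $\Psi_t\le\gamma+ct+(t+1)(2\eta+\delta)$ for $t\ge1$. This proves (8).

Let $t\ge k$. If $e_t\le E_t/2$, then (11) gives $\Psi_{t+1}\le\Psi_t+c$. Otherwise $E_{t+1}=e_t$, and
$$\Psi_{t+1}\le\mathcal B(x_t)+c+2e_t.$$
If $e_t\le2\eta$, the first alternative follows.

It remains to treat $e_t>\max\{E_t/2,2\eta\}$. Choose $j$ by (7) for $z=(x_t,u_t)$. Then $|\mathcal B(x_t)-b_j|\le h_j/2$, which gives the first two inequalities in (10). For $1\le l\le k$,
$$e_{t-l}\le2^{l-1}E_t<2^le_t\le2^lh_j.\tag{12}$$
Each closed-loop step of the model is $L\Lambda$-Lipschitz. Therefore
$$\|(x_t,u_t)-\Phi(x_{t-k};\xi_{t-k},\dots,\xi_t)\|\le\Lambda\sum_{l=1}^k(L\Lambda)^{l-1}e_{t-l}\le(H-\tfrac12)h_j.$$
Together with (7), this proves (9). Finally, (11), (12) and $h_j>2\eta$ give
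$$\Psi_{t-k}\ge\mathcal B(x_t)-kc-(2^{k+1}-2)h_j\ge b_j-Gh_j.\qquad∎$$

*Proof of Theorem 1.* In both parts, we concede a small set $W$ of barrier levels and let the trajectory cross them freely. For a finite union $W$ of bounded intervals, put
$$\phi(b)=b-|W\cap(-\infty,b]|.$$
This function is nondecreasing, 1-Lipschitz, and constant on every interval contained in $W$. It satisfies $b-|W|\le\phi(b)\le b$.

**Part (i).** Let $J$ be the set of $j$ such that $\|\Phi(x;\xi_t,\dots,\xi_{t+k})-\zeta_j\|\le Hh_j$ for some $x$ and $t$. Since $Hh_j>\eta$, we have $\mathbb Q(j\in J)\le M(Hh_j)^s$. Take
$$W=\bigcup_{j\in J}\big[b_j-\tfrac12h_j,\ b_j+\tfrac52h_j\big].$$
This set does not depend on $x_0$, and $\mathbb E|W|\le3MH^sS_{s+1}$. By Markov's inequality, $|W|\le3MH^sS_{s+1}/\alpha$ with probability at least $1-\alpha$.

In the second alternative of Lemma 2, we have $j\in J$, and so
$$\phi(\Psi_{t+1})\le\phi(b_j+\tfrac52h_j)+c=\phi(b_j-\tfrac12h_j)+c\le\phi(\Psi_t)+c.$$
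Thus $\phi(\Psi_t)$ grows by at most $c+4\eta$ at every step $t\ge k$. With (8), for all $x_0\in X_0$ and all $t$,
$$\mathcal B(x_t)\le\Psi_t\le\gamma+(c+4\eta)t+(k+1)\delta+|W|.$$
On the above event, (5) makes this less than $\lambda$ for $t\le T$.

**Part (ii).** Fix $x_0$. By (8), we may assume $T>k$. Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$ and $I_j=[b_j-Gh_j,\ b_j+Gh_j]$.

*Step 1: a comparison process.* For $t\le k$, let $\bar\Psi_t$ be the right side of (8). For $t\ge k$, let $J_t$ consist of the $j$ that satisfy (9) and $\bar\Psi_{t-k}\in I_j$. Define
$$\bar\Psi_{t+1}=c+4\eta+\max\Big(\{\bar\Psi_t\}\cup\{b_j+Gh_j:j\in J_t\}\Big).$$
The process $\bar\Psi_t$ is nondecreasing and adapted to $(\mathcal F_t)$.

We show by induction that $\Psi_t\le\bar\Psi_t$. Only the second alternative of Lemma 2 needs checking. There, $\bar\Psi_{t-k}\ge\Psi_{t-k}\ge b_j-Gh_j$. So either $j\in J_t$, or $\bar\Psi_t\ge\bar\Psi_{t-k}>b_j+Gh_j$. In both cases, since $G\ge5/2$,
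$$\bar\Psi_{t+1}\ge b_j+Gh_j+c\ge\Psi_{t+1}.$$

*Step 2: the conceded levels.* Put $\theta=\sqrt{S_{s+2}/(MH^sT)}$ and
$$w(b)=\sum_jh_j^{s+1}\,\mathbf 1\{|b-b_j|\le3Gh_j\},\qquad W=\{b:w(b)>\theta\}.$$
Integrating $w$ gives $|W|\le6GS_{s+2}/\theta$. Call $j$ *light* if $I_j\not\subseteq W$. For every $b$,
$$\sum_{j\text{ light}:\ b\in I_j}h_j^{s+1}\le\theta.\tag{13}$$
Indeed, take the index $i$ in this sum with the smallest $h_i$, and a point $b'\in I_i\setminus W$. Every $j$ in the sum satisfies $|b'-b_j|\le2Gh_i+Gh_j\le3Gh_j$. The sum is therefore at most $w(b')\le\theta$.

*Step 3: the remaining jumps.* Let $Y_t$ be the largest value of $2Gh_j$ over light $j\in J_t$, or zero if there is none. If $j\in J_t$, then $\bar\Psi_t\ge b_j-Gh_j$. Across $I_j$, the function $\phi$ increases by at most $Y_t$ if $j$ is light, and by zero otherwise. Hence
$$\phi(\bar\Psi_{t+1})\le\phi(\bar\Psi_t)+c+4\eta+Y_t.\tag{14}$$

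We have $0\le Y_t\le y:=2G\delta$. Both $x_{t-k}$ and $\bar\Psi_{t-k}$ are $\mathcal F_{t-k}$-measurable, so excitation and (13) give
$$\mathbb E[Y_t\mid\mathcal F_{t-k}]\le\mu:=2GMH^s\theta.$$
Since $\exp(v)\le1+2v$ on $[0,1]$, it follows that $\mathbb E[\exp(Y_t/y)\mid\mathcal F_{t-k}]\le\exp(2\mu/y)$.

The variable $Y_t$ is $\mathcal F_{t+1}$-measurable. We can therefore iterate this bound along each residue class of $t$ modulo $k+1$. Hölder's inequality over the classes gives
$$\mathbb E\exp\Big(\frac{1}{(k+1)y}\sum_{t=k}^{T-1}Y_t\Big)\le\exp\Big(\frac{2\mu T}{(k+1)y}\Big).$$
Thus $\sum_tY_t\le2\mu T+(k+1)y\ln(1/\alpha)$ with probability at least $1-\alpha$. On this event, (14) yields, for all $t\le T$,
$$\mathcal B(x_t)\le\bar\Psi_T\le\gamma+(c+4\eta)T+(k+1)\delta+(k+1)y\ln\tfrac1\alpha+|W|+2\mu T.$$
By the choice of $\theta$, we have $|W|+2\mu T\le10G\sqrt{MH^sTS_{s+2}}$. Condition (6) completes the proof. ∎

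**Corollary 1 (infinite horizon).** Let Assumption 1 hold, and validate with $\eta=0$. With confidence at least $1-\beta$, the following holds. Suppose that a controller is uniformly exciting for $\hat f$ at scale $0$ with $s\ge d-1$, and that $(\hat f,C)$ has a CBF with $c=0$ and
$$\lambda-\gamma>(k+1)\delta+3MH^s\delta^{s+1}/\alpha.\tag{15}$$
Then the controller is uniformly $\alpha$-safe with $T=\infty$.

*Proof.* The event $\mathbb P(e>0)\le\epsilon$ implies (4) for every $\eta>0$. Here $S_{s+1}=\delta^{s+1}$, so for each finite $T$, condition (5) holds with a small enough $\eta$. The events that all trajectories are safe up to time $T$ decrease with $T$. Each has probability at least $1-\alpha$, and hence so does their intersection. ∎

### C. Synthesis Procedure and Sample Complexity

Let $X$ and $U$ now be boxes, and let $\mathbb P$ be uniform. We fit the model by the scenario convex program
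$$\min_P\ \max_{1\le i\le N}\|P(z_i)-f(z_i)\|.\tag{16}$$
Here $P$ ranges over the polynomial maps that have degree at most $\ell$ in each variable and are $L$-Lipschitz on $Z$.

> **Algorithm 1: Safe synthesis with validation and dither**
>
> **Input:** $\varphi$, $L$, $\alpha$, $\beta$, degree $\ell$, tolerance $\eta$, sample sizes $N$ and $N_0$.
>
> 1. Collect $N$ samples and solve (16). Let $\hat f$ be the solution followed by projection onto $X$.
> 2. Collect $N_0$ new samples. Compute $R$, $\epsilon$ and $\delta$.
> 3. On the model, search for an exciting controller and a CBF that satisfy (5) or (6).
>
> **Output:** the controller if one is found; otherwise abstain.

Step 3 uses no samples. By Theorem 1, the algorithm meets the validity requirement of Problem 1 for every Lipschitz system. Smoothness matters only for whether the test is passed. Define
$$\chi=\begin{cases}\max\{q-1,0\}&\text{for uniform excitation},\\ q-1&\text{for pointwise excitation with }q\ge2,\\ d/(s+2)<1&\text{for pointwise excitation with }q<2.\end{cases}$$

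**Theorem 2.** Fix the boxes $X,U$, the constants $L,\Lambda,k,M,s,\alpha,\beta$, and $\Delta,\nu>0$. Let $\mathscr S$ be a family of $L$-Lipschitz maps $Z\to X$ that are $C^\infty$ near $Z$, with derivatives of each order uniformly bounded on $Z$. There are constants $A_0,T_0$ such that the following holds for $T\ge T_0$.

Suppose that $f\in\mathscr S$, that $(C,\mathbb Q)$ is exciting for $f$ at scale $0$ with the given constants, and that $\mathcal B$ is a CBF for $(f,C)$ with slack at least $\Delta$. Choose
$$N=\lceil T^\nu\rceil,\qquad\ell=\lfloor N^{1/(4d)}\rfloor,\qquad\eta=\frac{\Delta}{10T},\qquad N_0=\lceil A_0T^{\chi}\rceil.$$
Then, with probability at least $1-1/T$, this controller and barrier pass the corresponding test in Step 3.

If $f$ is a polynomial of degree at most $\ell_0$ in each variable, one may instead take $\ell=\ell_0$ and $N=(\ell_0+1)^d$. The test is then passed almost surely, for every $T\ge1$.

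*Proof.* We first show that $e\le\eta$ on $Z$. By simultaneous polynomial approximation [21], for each $p$ there are polynomials $P_\ell$ of degree at most $\ell$ with $\|f-P_\ell\|_{C^1(Z)}=O(\ell^{-p})$, uniformly over $\mathscr S$. After multiplication by a factor $1-O(\ell^{-p})$, the map $P_\ell$ is $L$-Lipschitz and has uniform error $\tau=O(\ell^{-p})$. A solution $P^*$ of (16) therefore satisfies $\|P^*-P_\ell\|\le2\tau$ at all sample points.

By Markov's polynomial inequality, $P^*-P_\ell$ has Lipschitz constant at most $A_1\ell^2\sup_Z\|P^*-P_\ell\|$, where $A_1$ depends only on $Z$. Divide $Z$ into $O(\ell^{2d})=O(\sqrt N)$ congruent cells of diameter at most $1/(2A_1\ell^2)$. For large $T$, every cell contains a sample with probability at least $1-1/T$. In that case $\sup_Z\|P^*-P_\ell\|\le4\tau$, and so $e\le5\tau$. Taking $p>4d/\nu$ gives $e\le\eta$ for large $T$.

In the polynomial case, $(\ell_0+1)^d$ uniform points almost surely determine the polynomial, and $e=0$.

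It follows that $R=0$ and $\delta^d=O(1/(A_0T^\chi))$. The function $\mathcal B$ is a CBF for $(\hat f,C)$ with drift $c+\eta$. The predictions of $f$ and $\hat f$ differ by at most $H\eta$, so the controller is exciting for $\hat f$ at scale $\eta$ with constant $M(1+H)^s$. The constant $G$ is bounded independently of $T$, because $cT\le\lambda-\gamma\le\operatorname{diam}X$.

The first term of either test equals $cT+\Delta/2$. It remains to make the other terms sum to less than $\Delta/2$. The quantities involved are
$$S_{s+1}=O(\delta^dT^{q-1})\ \text{ if }q\ge1,\qquad S_{s+1}=\delta^{s+1}\ \text{ if }q<1,$$
$$TS_{s+2}=O(\delta^dT^{q-1})\ \text{ if }q\ge2,\qquad TS_{s+2}=T\delta^{s+2}\ \text{ if }q<2.$$
By the choice of $\chi$, both $\delta$ and the relevant quantity tend to zero as $A_0\to\infty$, uniformly in $T$. ∎

We next identify $q$ for two classes of maps. The condition in part (ii) is a version of the discrete-time accessibility rank condition [19]. It is required at only one dither sequence for each state.

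**Proposition 1.** Let $\Xi\subset\mathbb R^m$ be a box, and let $C(x,\xi)=F(x)+\xi$ take values in $U$. Excitation below refers to a map $g:Z\to X$ and to scale $0$.

(i) Let $g(x,u)=Ax+Bu+g_0$ and $F(x)=F_1x+F_0$. Let $\mathcal R$ be the controllable subspace of $(A,B)$. Then i.i.d. uniform dither is pointwise exciting with $q=n-\dim\mathcal R$. If $A+BF_1$ is nilpotent on $\mathcal R$, the periodic repetition of $n+1$ independent uniform values is uniformly exciting with the same $q$.

(ii) Let $g(x,F(x)+\xi)$ be real analytic near $X\times\Xi$, with invertible Jacobian in $x$. Let $\Theta(x,\omega)$ be the state reached from $x$ under the dither $\omega\in\Xi^{k_0}$. Suppose that for every $x\in X$ some $\omega$ satisfies $\operatorname{rank}\partial_\omega\Theta(x,\omega)\ge n-q_0$, where $0\le q_0\le n$ is an integer. Then i.i.d. uniform dither is pointwise exciting of every order $s<d-q_0$.

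*Proof.* (i) Take $k=n$. The map $\Phi$ is affine, and its linear part in the dither has range $\mathcal R\times\mathbb R^m$. This range has dimension $s=\dim\mathcal R+m$. Thus the preimage of a ball of radius $r$ has probability $O(r^s)$, uniformly in $x$ and in the center.

For the second claim, put $A_F=A+BF_1$. Changing $x$ moves $\Phi$ along $V=\{(v,F_1v):v\in\operatorname{im}A_F^n\}$. We have $\mathcal R\subseteq\ker A_F^n$ and $\ker A_F^n\cap\operatorname{im}A_F^n=\{0\}$. Hence $V\cap(\mathcal R\times\mathbb R^m)=\{0\}$. Orthogonal projection onto $V^\perp$ therefore removes the dependence on $x$ and keeps rank $s$ in the dither. A union bound over the $n+1$ cyclic shifts finishes the proof.

(ii) Put $p=n-q_0$. Given $\hat x_k$, the last dither value $\xi_k$ contributes a factor $O(r^m)$. This settles $p=0$, and otherwise leaves the law of $\hat x_k$ to be estimated.

Let $D(x,\omega)$ be the sum of the squared $p\times p$ minors of $\partial_\omega\Theta$. For each $x$, it is analytic and not identically zero in $\omega$. Near every point, some directional derivative of $D$ in $\omega$, of finite order $j\ge0$, is therefore bounded away from zero. The sublevel estimate [20] states that if $|h^{(j)}|\ge1$ on an interval and $j\ge1$, then $|\{|h|\le\tau\}|=O(\tau^{1/j})$. By Fubini's theorem and compactness, there is $\kappa>0$ with
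$$\mathbb Q\big(D(x,\omega)\le\tau\big)=O(\tau^\kappa)$$
uniformly in $x$ and $\tau\in(0,1]$.

Take $k=Jk_0$ and split the dither into $J$ blocks. Constants below may depend on $J$. The probability that $D\le\tau$ in every block is $O(\tau^{\kappa J})$.

Now fix one block and condition on the dither in the others. Then $\hat x_k=\psi(\omega)$, where $\psi$ has uniformly bounded first and second derivatives. Wherever $D>\tau$, some $p$ columns of $\partial\psi$ have least singular value at least $\sigma\sqrt\tau$, for a constant $\sigma>0$. This uses that the later steps have uniformly invertible Jacobians.

Cut $\Xi^{k_0}$ into boxes whose sides are a small multiple of $\sqrt\tau$. In a box that meets $\{D>\tau\}$, two points differing only in those $p$ coordinates satisfy
$$\|\psi(\omega)-\psi(\omega')\|\ge\tfrac12\sigma\sqrt\tau\,\|\omega-\omega'\|.$$
The preimage of a ball of radius $r$ thus fills a fraction $O((r/\tau)^p)$ of the box. Summing over boxes and blocks, for every $x'$,
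$$\mathbb Q(\|\hat x_k-x'\|\le r)=O\big(\tau^{\kappa J}+(r/\tau)^p\big).$$
For $r\le1$ and any $\rho\in(0,1)$, take $\tau=r^\rho$ and $J\ge p/(\kappa\rho)$. This gives order $m+p(1-\rho)$. Radii $r>1$ are trivial. ∎

In particular, consider the analytic systems of part (ii) with $q_0\le1$. Under the barrier hypothesis of Theorem 2, the total sample size is sublinear in $T$ in every dimension.

### D. Lower Bounds

Let $1\le q\le n-1$ be an integer, $X=[0,1]^n$ and $U=[0,1]$, so that $d=n+1$. Write $x=(y,p,v)$ with $y\in[0,1]^{n-q}$, $p\in[0,1]^{q-1}$ and $v\in[0,1]$. Consider the linear system
$$f_0(y,p,v,u)=\big((y_2,\dots,y_{n-q},u),\ p,\ v\big),\tag{17}$$
with $X_0=\{v\le1/4\}$ and $X_u=\{v\ge3/4\}$.

The function $\mathcal B=v$ is a CBF with $c=0$ and slack $1/2$. By Proposition 1(i), the controller $u_t=\xi_t$ with periodic dither is uniformly exciting, with $q$ unexcited directions. So Algorithm 1 certifies it from $O(T^{q-1})$ uniform samples in total.

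For the converse, allow any causal controller. Call a method *$\beta$-valid* if, for every 2-Lipschitz system, it has probability at most $\beta$ of returning a controller that fails surely from some initial state. Every solution of Problem 1 with $L=2$ has this property.

**Theorem 3.** Consider a $\beta$-valid method that uses at most $N$ samples.

(i) Suppose that on $f_0$ it returns a controller with probability at least $\pi_0$. Then $N\ge(\pi_0-\beta)T^{q-1}$, even if it chooses its samples adaptively.

(ii) Suppose that its samples are i.i.d. uniform, and that on $f_0$ it returns one fixed deterministic controller with probability at least $\pi_0$. Then $N\ge(\pi_0-\beta)T^{d-1}$.

*Proof.* Let $r=1/(2T)$. For $\Gamma\subseteq Z$, put $g_\Gamma(z)=(r-\operatorname{dist}_\infty(z,\Gamma))_+$, with distance in the maximum norm. Obtain $f_\Gamma$ from $f_0$ by replacing its last coordinate with $\min\{1,v+g_\Gamma(z)\}$. This map is 2-Lipschitz. Runs of the method on $f_0$ and $f_\Gamma$ with the same randomness coincide unless a sample falls in $\{g_\Gamma>0\}$.

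(i) Divide $[0,1]^{q-1}$ into $T^{q-1}$ cubes of side $1/T$. For each center $\bar p$, let $\Gamma=\{p=\bar p\}$. Under $f_\Gamma$, a state with $p=\bar p$ and $v=1/4$ reaches $X_u$ at time $T$, whatever the inputs.

The sets $\{g_\Gamma>0\}$ are disjoint. One of them is therefore sampled with probability at most $NT^{1-q}$ in the run on $f_0$. Validity on that $f_\Gamma$ requires $\pi_0-NT^{1-q}\le\beta$.

(ii) Start from a state with $v=1/4$, and run the fixed controller on $f_0$ while adding $r$ to $v$ at each step. Let $\Gamma$ consist of the first $T$ state-input pairs. This run is a trajectory of $f_\Gamma$, and it is unsafe. The set $\{g_\Gamma>0\}$ has volume at most $T(2r)^d=T^{1-d}$. Hence $\pi_0-NT^{1-d}\le\beta$. ∎

For fixed $\pi_0>\beta$, the optimal sample size for (17) is thus $\Theta(T^{q-1})$. When $q=1$, Corollary 1 certifies an infinite horizon from finitely many uniform samples. By part (ii), no finite number does so for a fixed deterministic controller.

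## V. Case Study of Room Temperature Control

Consider two rooms in an insulated building, with a heat pump between them. In normalized coordinates, let $y$ be the temperature difference and $v$ the mean temperature:
$$y_{t+1}=\tfrac14y_t+\tfrac34u_t,\qquad v_{t+1}=v_t.$$
Take $X=[0,1]^2$, $U=[0,1]$, $X_0=\{v\le1/4\}$ and $X_u=\{v\ge3/4\}$. The designer knows only $L=2$, and in particular does not know that heat is conserved. Sampling is uniform, so $d=3$ and $a=\pi/6$. The required overall confidence is $95\%$. All figures below are calculated from the bounds.

**Results by the per-step test.** We grant this test the barrier $\mathcal B=v$, with no support constraints and no violations. The prior gives the barrier increment a Lipschitz constant of $3$. Charging the penalty at each step requires $3(\epsilon/a)^{1/3}T\le1/2$. This takes about $\ln(20)/\epsilon\approx1236\,T^3$ samples.

**Results by the proposed method.** With $\ell=1$, eight design samples recover $f$ almost surely, and validation with $\eta=0$ gives $R=0$. Choose
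$$C(x,\xi)=(4\xi-y)/3,\qquad\Xi=[1/4,3/4],$$
and let the dither alternate between two independent uniform set-points. For $k=1$,
$$\Phi(x;\xi_0,\xi_1)=\big(\xi_0,\ v,\ (4\xi_1-\xi_0)/3\big).$$
The first and third coordinates do not depend on $x$, and their joint density is at most $3$. Counting both phases gives uniform excitation with $s=2$ and $M=6\pi$. Also $\Lambda=\sqrt{10}/3$ and $H<2.61$.

Take $\alpha=\beta=0.025$ and $N_0=1.34\times10^8$. Then $\delta\le0.03$, and the right side of (15) is below $0.48<\lambda-\gamma$. By Corollary 1, the resulting two-periodic controller is safe from all initial states for all time, with confidence $95\%$.

| Horizon $T$ | $5$ | $50$ | $1000$ | $\infty$ |
|---|---|---|---|---|
| Per-step test | $1.5\times10^5$ | $1.5\times10^8$ | $1.2\times10^{12}$ | no certificate |
| Proposed method | $1.34\times10^8$ | $1.34\times10^8$ | $1.34\times10^8$ | $1.34\times10^8$ |

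The per-step test is cheaper for short horizons. The proposed method is cheaper from $T=48$ onward.

## VI. Conclusion

We showed that a validation test, combined with a dithered controller, can change the exponent with which the sample size depends on the horizon. The certificate is valid under a Lipschitz bound alone. For smooth systems with a barrier of fixed slack that tolerates the dither, the excited directions drop out of the exponent, and the exponent $q-1$ is optimal on a linear family.

The constants are exponential in the dimension and in the excitation length $k$. The data are noise-free, and the computational cost of the search on the model is not counted. Extensions to noisy data, and the optimal exponent under pointwise excitation with $q<2$, remain open.
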